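# Tight Size Bounds for Quadratic Security Certificates in Well-Conditioned Networks against Stealthy Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impact of stealthy injection attacks on a monitored network of $N$ nodes is bounded by a semidefinite program whose main variable is a storage matrix. Nguyen, Anand and Teixeira made this program scalable by taking the matrix diagonal, under a condition that turns out to prevent every alarm. This paper determines how small the matrix can be without that condition. Let $\alpha$ nodes be attacked, and let $\Lambda\ge N$ bound the dynamic range of the data. If the Laplacian is well conditioned apart from a bounded number of slow modes, then $O(N\min\{N,\alpha\log\Lambda\})$ entries, chosen before the monitors, lose only a factor $1+1/\Lambda$. For $2\le\alpha\le N/800$ and $\Lambda\ge N^{64}$, this order is optimal. On some well-conditioned network, any sparser matrix overestimates the impact by a power of $\Lambda$, and the resulting monitor set can be suboptimal by such a factor. Low-rank terms and sparse factorizations do not remove the overestimate. Finally, a planar network with about $N/2$ attack nodes needs about $N^2/16$ entries.

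## I. Introduction

An operator who places sensors against stealthy attacks must bound the damage that can occur without an alarm. Building on the output-to-output gain [2], Nguyen, Anand and Teixeira [1] obtain such a bound from a semidefinite program (SDP). They optimize the sensors through a mixed-integer SDP with one $N\times N$ storage matrix per attack set. Using the theory of positive systems [3], [4], they show that diagonal matrices suffice under a robustness condition. This reduces the number of variables per attack set from quadratic to linear in $N$.

Later work has kept the diagonal structure. In [5], the storage matrix is eliminated under a similar condition. When that condition fails, the SDP is only bracketed by a diagonal bound and a zero-frequency bound. In [6], a diagonal matrix gives an upper bound for nonnegative attacks. Outside security, chordal patterns are imposed on Lyapunov matrices in [7], sufficient conditions for block-diagonal solutions appear in [8], and banded approximations for banded Lyapunov equations are built in [9].

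These results leave open how many entries are needed once the monitors matter. The condition of [1] does not cover this case, since it implies that no admissible attack reaches an alarm threshold (Remark 1). To our knowledge, neither a superlinear lower bound nor a subquadratic pattern with near-exact accuracy on general graphs was known for this SDP.

With $\Lambda$ the range of the data (Assumption 1), this paper makes the following contributions.

- For $2\le\alpha\le N/800$ and $\Lambda\ge N^{64}$, some well-conditioned network requires order $N\min\{N,\alpha\log\Lambda\}$ entries, even for accuracy within a factor $\Lambda^{1/8}$. The bound also holds for the number of operations needed to multiply the matrix by a vector.
- On that network, with suitable sensor costs, smaller patterns yield a monitor set that costs at least $\Lambda^{1/10}$ times the optimum.
- On every network with bounded conditioning parameters (Assumption 2), that many entries suffice for accuracy $1+1/\Lambda$, for all monitor sets at once.
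- An explicit planar network with unit edge weights, one monitor and $N/2-1$ attack nodes requires $(N-2)^2/16$ specified entries.

As in [1], scalability refers to the size of the storage matrix. We make no claim about running time, and solvers that eliminate this matrix [10] are not covered by the lower bounds.

Section II formulates the problems. Section III proves the lower bound and Section IV the matching upper bound. Section V gives the planar example, and Section VI concludes.

**Notation:** $|\cdot|$ is the Euclidean norm or the cardinality, and $\|\cdot\|$ is the spectral norm or the $\mathcal L_2$ norm. For a scalar signal $g$, we write $\langle g,x\rangle=\int gx\,dt$. The projectors onto a subspace $\mathcal K$ and its orthogonal complement are $\Pi_{\mathcal K}$ and $\Pi^\perp_{\mathcal K}$. A *pattern* is a symmetric set of index pairs, and it *supports* a matrix that vanishes outside it. The number of nonzero entries is $\operatorname{nnz}$. Logarithms are natural, and $C$ denotes absolute constants.

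## II. Problem Formulation

This section recalls the model of [1], defines certificates and their size, and states two problems.

### A. Networked control systems under attacks

Consider a strongly connected digraph with adjacency matrix $A\ge0$ and self-loop gains $\theta_i>0$. Put $L=\operatorname{diag}(\theta)+\operatorname{diag}(A\mathbf 1)-A$, so that $-L$ is Hurwitz. For a set $\mathcal A$ of $\alpha\ge1$ attack nodes, let $B=[e_a]_{a\in\mathcal A}$ and

$$\dot x=-Lx+B\zeta,\qquad x(0)=0. \tag{1}$$

Given monitors $\mathcal M$, thresholds $\delta_i>0$, weights $W=\operatorname{diag}(w_i)\succ0$ and an energy bound $E>0$, the worst-case impact is

$$V(\mathcal M,\mathcal A)=\sup\big\{\|Wx\|^2:\ \|x_m\|^2\le\delta_m\ (m\in\mathcal M),\ \|\zeta_a\|^2\le E\ (a\in\mathcal A)\big\}.$$

The defender has sensor costs $\kappa_i$ and faces attack sizes $\alpha_j$ with probabilities $\phi_j$. Subject to $|\mathcal M|\le\beta$, it minimizes the defense cost

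$$\sum_{m\in\mathcal M}\kappa_m+\sum_j\phi_j\max_{|\mathcal A|=\alpha_j}V(\mathcal M,\mathcal A). \tag{2}$$

### B. Certificates

For symmetric $P$, let $\mathcal D_P(x,\zeta)=2x^\top P(-Lx+B\zeta)$ be the derivative of $x^\top Px$ along (1).

**Definition 1 (Certificate).** A certificate for $(\mathcal M,\mathcal A)$ is a triple $(P,\gamma,\psi)$, with $P$ symmetric and $\gamma,\psi\ge0$, such that

$$\mathcal D_P(x,\zeta)+|Wx|^2\le\sum_{m\in\mathcal M}\gamma_mx_m^2+\sum_{a\in\mathcal A}\psi_a\zeta_a^2\quad\text{for all }x,\zeta. \tag{3}$$

Its *value* is $J=\sum_m\gamma_m\delta_m+E\,\mathbf 1^\top\psi$. It is *semidefinite* if $P\succeq0$. ◁

Integrating (3) gives $V(\mathcal M,\mathcal A)\le J$. The SDP [1, (26)] minimizes $J$ over semidefinite certificates, and indefinite ones are used in [6, Thm. 12]. Our theorems cover both conventions.

The *allocation program* replaces $V$ in (2) by the infimum of $J$ over semidefinite certificates. This is [1, (29)] with a sufficiently large big-M constant. The *restricted program* also requires a given pattern $\Omega_{\mathcal A}$ to support the matrix for each $\mathcal A$.

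**Remark 1 (The diagonal regime).** Theorem 2 of [1] assumes $W^2\succeq V(\emptyset,\mathcal A)I/\min_{m\in\mathcal M}\delta_m$. Every attack within the energy bound then satisfies $w_m^2\|x_m\|^2\le V(\emptyset,\mathcal A)\le w_m^2\delta_m$ at each monitor. Hence $V(\mathcal M,\mathcal A)=V(\emptyset,\mathcal A)$, and the monitors have no effect. ◁

A dense matrix may still have a short description, so we use a second measure of size.

**Definition 2 (Cost).** A *linear circuit* starts from $x_1,\dots,x_N$. Each step forms a combination of two available values with real constant coefficients. The number $\operatorname{cost}(P)$ is the least length of a circuit whose last $N$ steps give the entries of $Px$. ◁

Thus $\operatorname{cost}(P_1+P_2)\le N+\operatorname{nnz}(P_1)+2N\operatorname{rank}(P_2)$. Products of a few sparse factors also have small cost.

### C. The certificate size problem

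**Assumption 1 (Range).** We have $2\le N\le\Lambda$ and $\|L\|\le\Lambda$, and all of $\theta_i,w_i^2,\delta_i,E$ lie in $[1/\Lambda,\Lambda]$. ◁

**Assumption 2 (Conditioning).** At most $\nu$ eigenvalues of $(L+L^\top)/2$ are smaller than $\|L\|/\rho$, where $\rho\ge1$. ◁

Assumption 2 does not involve the thresholds, so it does not make monitors redundant. Consider unit-weight Erdős–Rényi digraphs, the graph family tested in [1], with fixed edge probability $p$ and a fixed gain. With high probability, $L$ is within $O(\sqrt{N\log N})$ of $p(NI-\mathbf 1\mathbf 1^\top)$, so $(\rho,\nu)=(2,1)$ is valid for large $N$.

**Problem 1 (Limit of scalability).** How large must the storage matrix of an accurate certificate be?

**Problem 2 (Scalable certificates).** Can this size be attained by patterns that do not depend on the monitor set?

## III. Lower Bound on Certificate Size

We first test certificates against inputs that the adversary does not have. We then construct networks whose edge weights can be recovered from any accurate certificate. A counting argument finishes the proof, in the manner of lower bounds for graph sketches [11].

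### A. Fictitious inputs

**Lemma 1 (Fictitious input).** Let $(P,\gamma,\psi)$ be a certificate and $c\in\mathbb R^N$. Suppose square-integrable signals on $[0,t_f]$, $t_f\le\infty$, satisfy $\dot x=-Lx+B\zeta+cg$ and $x(0)=x(t_f)$, with $x_m\equiv0$ for all $m\in\mathcal M$. Then

$$\|Wx\|^2\le\sum_a\psi_a\|\zeta_a\|^2+2c^\top P\langle g,x\rangle.\qquad ◁$$

*Proof.* The function $\frac d{dt}x^\top Px=\mathcal D_P+2g\,c^\top Px$ has integral zero. Substitute this into the integral of (3). ∎

### B. A family of networks

Fix $2\le\alpha\le N/800$ and $\Lambda\ge N^{64}$, and set

$$r=\Big\lfloor\min\Big\{\frac{\log\Lambda}{40},\frac N{8\alpha}\Big\}\Big\rfloor,\qquad k=\alpha r,\qquad\varepsilon=\frac1{4N}.$$

Choose $b\in\{7\alpha,7\alpha+1\}$ so that $n=(N-\alpha(r+1)-b)/2$ is an integer. Then

$$k\ge\tfrac1{80}\min\{N,\alpha\log\Lambda\},\quad \tfrac N4\le n\le\tfrac N2,\quad b\le8\alpha\le\tfrac N{100},\quad144^rN^8\le\Lambda^{1/4}. \tag{4}$$

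The network has $\alpha$ chains $v_{a,0},\dots,v_{a,r}$, relay nodes $z\in\mathbb R^n$, critical nodes $q\in\mathbb R^n$ and sensor nodes $y\in\mathbb R^b$. Define $v=(v_{a,l})$ and $v^-=(v_{a,l-1})$ in $\mathbb R^k$, where $1\le l\le r$. For $F\in(0,1]^{n\times k}$ and $H\in(0,1]^{b\times n}$, the unattacked dynamics are

$$
\begin{aligned}
\dot v_{a,0}&=-v_{a,0}+\varepsilon\mathbf 1^\top y, &\dot v&=-v+\tfrac14v^-, &\dot z&=-z+\varepsilon Fv^-,\\
\dot q&=-q+\varepsilon z+\varepsilon(\mathbf 1\mathbf 1^\top-F/N)v, &\dot y&=-y+\varepsilon Hq.
\end{aligned}\tag{5}
$$

Take $E=1$ and $\delta_i=1/\Lambda$. Take $w_i^2=1$ on the critical nodes and $w_i^2=1/\Lambda$ elsewhere. Let $\mathcal M_0$ be the set of sensor nodes, and let $\mathcal A_0=\{v_{1,0},\dots,v_{\alpha,0}\}$.

The digraph is strongly connected. We have $L=I-A$, where $A\ge0$ has row and column sums at most $1/2$. Hence $\theta_i\in[1/2,1]$ and $\|A\|\le1/2$. Assumptions 1 and 2 hold with $(\rho,\nu)=(3,0)$, and

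$$\mathcal D_{2I}\le-|x|^2+4|\zeta|^2. \tag{6}$$

Let $\mathcal F$ consist of the matrices $F$ with entries in $\{1/N,2/N,\dots,1\}$ whose columns $(\alpha,l)$ all equal $\mathbf 1$. It has $N^{n(\alpha-1)r}\ge N^{Nk/8}$ elements.

**Lemma 2 (Small impact).** There are a matrix $H$ and a set $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge|\mathcal F|/2$ such that the following holds. For every $F\in\mathcal F'$ and every attack set $\mathcal A$ of size $\alpha$, the pair $(\mathcal M_0,\mathcal A)$ has a semidefinite certificate of value at most $\frac12\Lambda^{-3/8}$. ◁

The proof is in Appendix A.1. Fix this $H$, and let $K$ have orthonormal columns spanning $\ker H$.

**Lemma 3 (Recovery of the weights).** Let $P$ belong to a certificate for $(\mathcal M_0,\mathcal A_0)$ of value at most $\Lambda^{-1/4}$, and let $P_{zz},P_{zv}$ denote its blocks. Then $S=K^\top P_{zz}K\succ0$.

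For $a<\alpha$ and $1\le l\le r$, put $\xi=e_{(a,l)}-e_{(\alpha,l)}$, $f=F\xi/N$ and $f_0=(I-KK^\top)f$. Then

$$\hat f=f_0-KS^{-1}K^\top(P_{zz}f_0+P_{zv}\xi) \tag{7}$$

satisfies $|N^2\hat f-NF\xi|<1/2$. ◁

The proof is in Appendix A.2.

### C. Solution to Problem 1

**Theorem 1 (Lower bound).** Let $2\le\alpha\le N/800$ and $\Lambda\ge N^{64}$. Some network (5), which satisfies Assumptions 1 and 2 with $(\rho,\nu)=(3,0)$, has both of the following properties.

1. For every $\mathcal A$ of size $\alpha$, the pair $(\mathcal M_0,\mathcal A)$ has a semidefinite certificate of value at most $\frac12\Lambda^{-3/8}$.
2. Every certificate for $(\mathcal M_0,\mathcal A_0)$ of value at most $\Lambda^{-1/4}$ satisfies

$$\min\{\operatorname{nnz}(P),\operatorname{cost}(P)\}\ge10^{-6}N\min\{N,\alpha\log\Lambda\}.\qquad ◁ \tag{8}$$

*Proof.* We use Warren's theorem [12]: if $M\ge m$, then $M$ real polynomials of degree at most $d$ in $m$ variables realize at most $(4edM/m)^m$ sign vectors with no zero entry.

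Let $p$ be the least integer such that every $F\in\mathcal F'$ has a certificate for $(\mathcal M_0,\mathcal A_0)$ of value at most $\Lambda^{-1/4}$ and cost at most $p$. By Lemma 2, $p$ exists, and $N\le p\le N^2$. Pad all circuits to length $p$. There are at most $(N+p)^{2p}\le N^{5p}$ ways to choose the operands of the steps.

Fix one such choice. The entries of $P$ are polynomials of degree at most $p$ in the $2p$ coefficients. Lemma 3 involves at most $k$ vectors $f_0$, each in the row space of $H$. Treat their coordinates in that space as further variables. This gives $m$ variables in total, with $2p\le m\le2p+bk$.

For each $\xi$, each coordinate $i$ and each half-integer $\tau\in(1-N,0)$, consider

$$\det(S)\,(N^2\hat f_i-\tau).$$

By (7) and Cramer's rule, these are at most $N^3$ polynomials of degree at most $np+1\le Np$. The entries of $NF\xi$ are integers in $[1-N,0]$. By Lemma 3, the signs at the point that comes from $F$ are therefore nonzero and determine $F$.

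Warren's theorem with $M=N^3$ allows at most $(2eN^4)^m\le N^{5m}$ sign vectors. Hence

$$\tfrac12N^{Nk/8}\le|\mathcal F'|\le N^{15p+5bk}.$$

Since $5bk\le Nk/20$, we get $15p\ge3Nk/40-1\ge Nk/20$. So for some $F\in\mathcal F'$, every certificate in property 2 has cost at least $Nk/300$.

For such a certificate, $S\succ0$ gives $\operatorname{nnz}(P)\ge\operatorname{rank}P\ge n-b\ge N/5$. Thus $\operatorname{cost}(P)\le N+\operatorname{nnz}(P)\le6\operatorname{nnz}(P)$, and (8) follows from (4). Property 1 is Lemma 2. ∎

Because property 1 covers all attack sets, the loss survives the maximum in (2) and changes the defender's choice.

**Corollary 1 (Misallocation).** On the network of Theorem 1, take the single attack size $\alpha$ and $\beta=N$. Let a sensor cost $1/\Lambda$ on $\mathcal M_0$ and $\Lambda^{-1/4}/N$ elsewhere. Suppose that all patterns contain the diagonal and that $|\Omega_{\mathcal A_0}|$ is below the bound in (8). Then every minimizer of the restricted program has defense cost (2) at least $\Lambda^{1/10}$ times the optimum. ◁

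*Proof.* The set $\mathcal M_0$ has defense cost at most $\Lambda^{-3/8}$. A certificate for a subset of $\mathcal M_0$ is also one for $\mathcal M_0$, so every such subset has restricted objective at least $\Lambda^{-1/4}$.

Now monitor all critical nodes instead. By (6), $(2I/\Lambda,\mathbf 1,4\cdot\mathbf 1/\Lambda)$ is a certificate for every attack set. The restricted objective is then at most $\frac12\Lambda^{-1/4}+N/\Lambda<\Lambda^{-1/4}$.

Hence every minimizer uses a node outside $\mathcal M_0$. Its cost is at least $\Lambda^{-1/4}/N\ge\Lambda^{1/10}\Lambda^{-3/8}$. ∎

## IV. Scalable Certificates

This section shows that the order in (8) is sufficient. The attacked state stays close to a Krylov subspace of small dimension, an effect familiar from low-rank Lyapunov solvers [13]. We certify this closeness with a sparse storage function, which then absorbs the error made in sparsifying $P$.

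The first step is a sparse approximation of a projector that keeps its kernel exactly. Related objects, with extra logarithmic factors, occur as dual certificates in matrix completion [14].

**Lemma 4 (Sparse projectors).** Let $\mathcal U\subseteq\mathbb R^N$ have dimension $k\ge1$, and let $T\ge1$ be an integer. There is a pattern of size at most $CT^4kN$ that supports, for every subspace $\mathcal K\subseteq\mathcal U$, a matrix $Q_{\mathcal K}$ with

$$(1-3/T)\,\Pi^\perp_{\mathcal K}\preceq Q_{\mathcal K}\preceq\Pi^\perp_{\mathcal K}.\qquad ◁$$

The proof, in Appendix A.3, uses the Kadison–Singer theorem [15] in the form given in [16].

Let $\mathcal K_1$ be spanned by the columns of $B$ and the eigenvectors for the exceptional eigenvalues in Assumption 2. Put $\mathcal K_0=\{0\}$ and $\mathcal K_{j+1}=\mathcal K_j+L\mathcal K_j$ for $j\ge1$. Then $\dim\mathcal K_j\le j(\alpha+\nu)$. Write $\ell=\|L\|$, $\lambda=1+1/(4\rho^2)$ and $x^{(j)}=\Pi^\perp_{\mathcal K_j}x$.

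**Lemma 5 (Sparse dissipation).** Under Assumption 2, for each $r\ge1$ there is a symmetric $Q$ with $\operatorname{nnz}(Q)\le C\rho^4(\alpha+\nu)rN$ such that

$$Q\succeq\frac{\Pi^\perp_{\mathcal K_r}}{5\rho\ell},\qquad\mathcal D_Q(x,\zeta)\le\lambda^{-r}|x|^2-|x^{(r)}|^2.\qquad ◁$$

*Proof.* Apply Lemma 4 with $\mathcal U=\mathcal K_r$ and $T=\lceil6\rho\rceil$, and put $Q_j=Q_{\mathcal K_j}$ for $1\le j\le r$. Then $\|Q_j\|\le1$ and $\|Q_j-\Pi^\perp_{\mathcal K_j}\|\le1/(2\rho)$. Also, $Q_j$ vanishes on $\mathcal K_j$, which contains $L\mathcal K_{j-1}$ and the range of $B$. Therefore

$$\mathcal D_{Q_j}=-2x^{(j)\top}Q_jLx^{(j-1)}.$$

Since $x^{(j)}\perp\mathcal K_1$, we have $x^{(j)\top}Lx^{(j)}\ge(\ell/\rho)|x^{(j)}|^2$. Hence

$$\mathcal D_{Q_j}\le-\frac\ell\rho|x^{(j)}|^2+2\ell\,|x^{(j)}|\,|x^{(j-1)}-x^{(j)}|\le2\rho\ell\big(|x^{(j-1)}|^2-\lambda|x^{(j)}|^2\big).$$

The last step uses Young's inequality and $|x^{(j-1)}-x^{(j)}|^2=|x^{(j-1)}|^2-|x^{(j)}|^2$.

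Set $Q=(2\rho\ell)^{-1}\sum_{j=1}^r\lambda^{j-1-r}Q_j$. The bounds on $\mathcal D_{Q_j}$ telescope to the second claim. The term $j=r$ gives the first claim, because $\lambda\le5/4$. ∎

**Theorem 2 (Scalable assessment).** Let Assumptions 1 and 2 hold. For every attack set $\mathcal A$ of size $\alpha$, there is a pattern $\Omega_{\mathcal A}$, independent of $\mathcal M,W,\delta$ and $E$, with

$$|\Omega_{\mathcal A}|\le N\min\{N,\ C\rho^6(\alpha+\nu)\log\Lambda\}$$

and the following property. If $(\mathcal M,\mathcal A)$ has a certificate of value $J$, then it has one of value at most $(1+1/\Lambda)J$ whose matrix is supported by $\Omega_{\mathcal A}$. If the first certificate is semidefinite, so is the second. ◁

The proof is in Appendix A.4. For bounded $\rho$ and $\nu$, this matches (8) up to a constant factor. Since the pattern does not depend on $\mathcal M$, it also solves Problem 2.

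**Corollary 2 (Scalable security allocation).** Under Assumptions 1 and 2, use the patterns of Theorem 2. Every minimizer of the restricted program is then optimal for the allocation program up to a factor $1+1/\Lambda$. ◁

*Proof.* For each $\mathcal M$, the restricted objective lies between the unrestricted objective and $1+1/\Lambda$ times it. ∎

**Remark 2 (Finding the pattern).** The existence theorem of [16] is used only to choose signs in Appendix A.3. With probability at least $1/2$, random signs meet the same bound up to a factor $O(\sqrt{\log N})$ [17], and this can be checked at each step. Using them enlarges the pattern by a factor $O(\log N)$. ◁

## V. A Planar Example

The networks (5) have many edges. The next example shows that a sparse graph can also force a dense storage matrix.

For $n\ge2$, take the cycle $v_1,z_1,v_2,z_2,\dots,v_{2n},z_{2n}$. Join a node $q$ inside the cycle to every even $z_l$. Join a node $y$ outside it to every odd $z_l$. This undirected planar graph has $N=4n+2$ nodes and $6n$ edges.

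All edge weights and self-loop gains equal one. Let $\mathcal A=\{v_1,\dots,v_{2n}\}$, $\mathcal M=\{y\}$, $E=1$ and $w_q=1$. Let all thresholds and all other $w_i^2$ equal $1/\Lambda$, where $\Lambda\ge N$.

**Theorem 3 (Dense certificates on a planar graph).** This network has a semidefinite certificate of value at most $N/\Lambda$. If a certificate has $P_{z_iz_j}=0$ for even one pair of even indices $i,j$, then its value is at least $1/(49N^3)$. ◁

*Proof.* Put $d=q-y$ and $\eta=\sum_l(-1)^lz_l$. The attacked states cancel in $\dot\eta$, so

$$\dot d=-(n+1)d+\eta,\qquad\dot\eta=-4\eta+nd.$$

Thus $\frac d{dt}(d^2+\eta^2/n)\le-2d^2$. Moreover $q^2\le2d^2+2y^2$, and $L\succeq I$ gives $\mathcal D_I\le-|x|^2+|\zeta|^2$. Hence the storage function $d^2+\eta^2/n+|x|^2/\Lambda$, with $\gamma=2$ and $\psi_a=1/\Lambda$, is a certificate of value $(2n+2)/\Lambda$.

For the second claim, let $f=\sin\omega t$ with $\omega^2=3n+4$. Apply the fictitious input $g=(n+5)\dot f$ at $z_i$. With $[\cdot]$ denoting an indicator, set

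$$q=f,\qquad y=0,\qquad z_l=[l=i](n+5)f+[l=j](\dot f-4f).$$

The equations at $q$ and $y$ hold. The equation at $z_l$ reads $v_l+v_{l+1}=b_lf$, with indices taken cyclically. Here $b_l=0$ for odd $l$, and

$$b_l=(4n+20)[l=i]-(3n+20)[l=j]-1\quad\text{for even }l.$$

These numbers sum to zero. Starting from $v_1=0$ therefore gives a solution around the cycle. Each $v_l$ is a multiple of $f$ with amplitude at most $4n+20$.

The equation at $v_l$ holds with $\zeta_l=\dot v_l+3v_l-z_{l-1}-z_l$. This sinusoid has amplitude at most $(4n+20)(\omega+3)+n+9+\omega\le7N^{3/2}$.

Over one period, $g$ is orthogonal to every state except $z_j$. If $P_{z_iz_j}=0$, the last term in Lemma 1 vanishes, and $\|f\|^2\le49N^3J\|f\|^2$. ∎

Omitting any one of these $n^2$ entries thus inflates the bound by a factor of at least $\Lambda/(49N^4)$. The accurate certificate above is diagonal plus rank two, so this example constrains sparsity only, whereas Theorem 1 also constrains cost.

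## VI. Conclusion

For networks with bounded conditioning parameters, and in the parameter range of Theorem 1, the worst-case size of an accurate quadratic certificate is of order $N\min\{N,\alpha\log\Lambda\}$. The linear variable count of [1] therefore cannot hold in general once monitors are effective. For a bounded number of attack nodes and polynomially bounded data, order $N\log N$ entries suffice. The best dependence on $\rho$ and $\nu$ remains open, as does a matching lower bound for a single attack node.

## Appendix

### A.1. Proof of Lemma 2

*Choice of $H$.* Given $F$ and $\mathcal A$, let $\mathcal Q\subseteq\mathbb R^n$ be spanned by the following vectors:

- the vector $\mathbf 1$;
- $e_i$, whenever $z_i$ or $q_i$ is attacked;
- column $(a,l)$ of $F$, whenever $v_{a,l}$ with $l\ge1$ is attacked.

Then $\dim\mathcal Q\le\alpha+1$. Let $H_{\mathcal A}$ consist of the rows of $H$ for the unattacked sensor nodes. There are at least $6\alpha$ such rows. Call $(F,H)$ *good* if

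$$|H_{\mathcal A}w|\ge N^{-2}|w|\quad\text{for all }\mathcal A\text{ of size }\alpha\text{ and all }w\in\mathcal Q.$$

Draw the entries of $H$ independently and uniformly from $(0,1]$. The unit sphere of $\mathcal Q$ has an $N^{-5/2}$-net of size at most $(3N^{5/2})^{\alpha+1}\le N^{3\alpha+3}$. The rows of $H$ have norm at most $\sqrt N$. So if the inequality fails, some net point $w$ satisfies $|h^\top w|\le2N^{-2}$ for every row $h^\top$ of $H_{\mathcal A}$.

Some coordinate of $w$ has modulus at least $N^{-1/2}$, so $h^\top w$ has density at most $\sqrt N$. Each row therefore satisfies this bound with probability at most $4N^{-3/2}\le1/N$. A union bound gives failure probability at most $N^\alpha N^{3\alpha+3}N^{-6\alpha}\le1/N$ for each $F$. By averaging, some $H$ is good for at least half of $\mathcal F$. These matrices form $\mathcal F'$.

*The certificate.* Fix $F\in\mathcal F'$ and $\mathcal A$. Let $\zeta_v,\zeta_z,\zeta_q$ be the corresponding blocks of $B\zeta$, and put $\eta=z-Fv/N$. By (5),

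$$\dot\eta=-\eta+\zeta_z-F\zeta_v/N,\qquad\dot q=-q+\varepsilon\eta+\varepsilon\mathbf 1\mathbf 1^\top v+\zeta_q. \tag{9}$$

Hence $\bar\eta=\Pi^\perp_{\mathcal Q}\eta$ and $\bar q=\Pi^\perp_{\mathcal Q}q$ satisfy $\dot{\bar\eta}=-\bar\eta$ and $\dot{\bar q}=-\bar q+\varepsilon\bar\eta$. It follows that

$$\tfrac d{dt}(|\bar q|^2+|\bar\eta|^2)\le-|\bar q|^2. \tag{10}$$

Let $G=\varepsilon H_{\mathcal A}$, so that $\|G\|\le1/4$. The unattacked sensor states $y'$ obey $\dot y'=-y'+Gq$. As in a high-gain observer, put $\omega=\Lambda^{1/4}$ and $d=Gq-\omega y'$. Then

$$\dot d=-\omega d+G\dot q-\omega(\omega-1)y'.$$

Since $|\dot q|\le\frac32|x|+|\zeta|$, we have $2|G\dot q|^2\le|x|^2+|\zeta|^2$. Young's inequality gives

$$\tfrac d{dt}\,|d|^2/\omega\le-|d|^2+2\omega^2|y|^2+\omega^{-2}(|x|^2+|\zeta|^2). \tag{11}$$

Applying goodness to $q-\bar q$ gives $|q|\le4N^3(|Gq|+|\bar q|)$, and so

$$|q|^2\le48N^6(|d|^2+\omega^2|y|^2+|\bar q|^2). \tag{12}$$

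Put $\sigma=48N^6\Lambda^{-1/2}$, and note that $|Wx|^2\le|q|^2+\sigma|x|^2$. By (6) and (10)–(12), the nonnegative quadratic form

$$48N^6\big(|\bar q|^2+|\bar\eta|^2+|d|^2/\omega\big)+4\sigma|x|^2$$

satisfies (3) with $\gamma_m=3\sigma\Lambda$ and $\psi_a=9\sigma$. Its value is

$$\sigma(3b+9\alpha)\le33\alpha\sigma\le2N^7\Lambda^{-1/2}\le\tfrac12\Lambda^{-3/8}.\qquad ∎$$

### A.2. Proof of Lemma 3

*Test signals.* Let $\mathsf h$ be the causal filter $1/(s+1)$ on $\mathcal L_2[0,\infty)$, and let $\mathsf s=2\mathsf h-I$. The Laguerre functions $\varphi_j=\mathsf s^j(\sqrt2e^{-t})$, $j\ge0$, are orthonormal. Put $g=\varphi_{r+1}-\varphi_{r+2}$. Expanding $\mathsf h=(I+\mathsf s)/2$ gives

$$\langle g,\mathsf hg\rangle=\tfrac12,\qquad\langle g,\mathsf h^2g\rangle=0,\qquad\|\mathsf h^2g\|^2=\tfrac14. \tag{13}$$

We construct $u=\sum_{i=0}^{r+1}u_i\varphi_i$ such that

$$\langle g,\mathsf h^iu\rangle=4^l[i=l+1]\quad(0\le i\le r+1),\qquad\|u\|\le6\cdot12^r. \tag{14}$$

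By the binomial expansion of $\mathsf s^j=(2\mathsf h-I)^j$, the equalities are equivalent to $\langle g,\mathsf s^ju\rangle=\mu_j$ for $0\le j\le r+1$, with certain numbers $|\mu_j|\le4^r3^j$. Now $\langle g,\mathsf s^ju\rangle=u_{r+1-j}-u_{r+2-j}$, where $u_{r+2}=0$. So we take $u_{r+1-j}=\mu_0+\dots+\mu_j$. This has modulus at most $\frac32\,4^r3^j$, and summing squares gives the norm bound.

*Test trajectories.* Let $c\in\ker H$ and $\tau\in\mathbb R$. Attack with $\zeta_a=-\zeta_\alpha=\tau u$ and all other components zero. Add the fictitious input $cg$ at the relay nodes. By (5) and (9), the solution from rest is

$$v_{a,j}=-v_{\alpha,j}=\tau4^{-j}\mathsf h^{j+1}u,\quad z=Fv/N+c\,\mathsf hg,\quad q=\varepsilon c\,\mathsf h^2g,\quad y=0,$$

and the other chains vanish. By (13) and (14), the only correlations with $g$ that can be nonzero are

$$\langle g,v\rangle=\tau\xi,\qquad\langle g,z\rangle=\tau f+c/2.$$

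Lemma 1 therefore gives

$$\frac{|c|^2}{64N^2}\le36\cdot144^rJ\tau^2+c^\top P_{zz}c+2\tau c^\top(P_{zz}f+P_{zv}\xi). \tag{15}$$

*Recovery.* Taking $\tau=0$ proves $S\succ0$. Next take $\tau=1$ and

$$c=-KS^{-1}K^\top(P_{zz}f+P_{zv}\xi).$$

The last two terms of (15) then sum to $-c^\top P_{zz}c\le0$. By (4), $144^rJ\le N^{-8}$. Hence $|c|\le48N^{-3}<N^{-2}/2$.

Finally, $f-f_0$ lies in the range of $K$, on which $KS^{-1}K^\top P_{zz}$ is the identity. Thus $\hat f=f+c$, and the claim follows. ∎

### A.3. Proof of Lemma 4

Corollary 1.6 of [16] states that any vectors $z_i$ admit signs $s_i$ with

$$\Big\|\sum_i s_iz_iz_i^\top\Big\|\le4\Big\|\sum_i(z_iz_i^\top)^2\Big\|^{1/2}.$$

So every matrix $Z$ with rows $z_i^\top$ admits a diagonal sign matrix $\Sigma$ with

$$\|Z^\top\Sigma Z\|\le4\|Z\|\max_i|z_i|. \tag{16}$$

If $N<4096T^3k$, use the full pattern. Otherwise, let $h\ge0$ be the largest integer with $2^h\le N/(4096T^3k)$.

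*Step 1: equalizing the rows.* Put $n_i=\lfloor N|\Pi_{\mathcal U}e_i|^2/k\rfloor+1$ and $N'=\sum_in_i\in[N,2N]$. Let $\iota:\mathbb R^N\to\mathbb R^{N'}$ be the isometry that replaces $x_i$ by $n_i$ copies of $x_i/\sqrt{n_i}$.

Let $U$ consist of an orthonormal basis of $\iota\mathcal U$, followed by the column $\mathbf 1/\sqrt{N'}$. Its rows have squared norm at most $2k/N$, and $G=U^\top U$ satisfies $\|G\|\le2$.

*Step 2: choosing signs.* We build $T$ lists, each with $h$ diagonal sign matrices. At any stage, let $Z_t$ consist of the blocks $\chi U$, where $\chi$ runs over the products of all sublists of list $t$. The empty sublist gives the block $U$. Let $Z$ collect the blocks of $Z_1,\dots,Z_T$, with this common block included once. We maintain

$$\|Z^\top Z-I\otimes G\|\le\tfrac12. \tag{17}$$

Initially $Z=U$, and the left side is zero. In round $j=0,\dots,h-1$, process $t=1,\dots,T$ in turn, appending to list $t$ a matrix $\Sigma$ given by (16). This replaces $Z$ by $[Z,\Sigma Z_t]$.

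The new diagonal block of the Gram matrix is $Z_t^\top Z_t$, a principal submatrix of the old one. The off-diagonal block is a submatrix of $Z^\top\Sigma Z$. So the error in (17) grows by at most $\|Z^\top\Sigma Z\|$.

Before this step, $Z$ has at most $T2^{j+1}$ blocks and $\|Z\|^2\le5/2$. By (16), the growth is at most $13\sqrt{T2^jk/N}$. The total over all steps is at most $32\sqrt{T^32^hk/N}\le1/2$, which proves (17) by induction.

*Step 3: the pattern.* List $t$ partitions the $N'$ coordinates into cells according to their $h$ signs. The indicator of a cell is a combination of the $2^h$ vectors $\chi\mathbf 1$ with coefficients $\pm2^{-h}$. Applying (17) to the last columns of the blocks shows that each cell has at most $\frac32N'2^{-h}$ elements.

Let $\Omega'$ contain the pairs that share a cell in at least one partition. Then

$$|\Omega'|\le6TN^22^{-h}\le CT^4kN.$$

*Step 4: the matrix.* Fix $\mathcal K\subseteq\mathcal U$ and put $\mathcal K'=\iota\mathcal K$. Let $\mathcal W_t$ be the sum of the spaces $\chi\mathcal K'$ for list $t$. Equivalently, it is spanned by the restrictions of vectors in $\mathcal K'$ to single cells. Hence $\Omega'$ supports $\Pi_{\mathcal W_t}$, and $\mathcal K'\subseteq\mathcal W_t$.

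An orthonormal basis of $\mathcal K'$ can be written as $UR$ with $R^\top R=I$. By (17), the matrix $Z(I\otimes R)$ has squared singular values in $[1/2,3/2]$. Let $X_t$ consist of its blocks for the nonempty sublists of list $t$.

Take $y_t\in\mathcal W_t$ orthogonal to $\mathcal K'$, and write $y_t=URa_t+X_tc_t$. Then $|y_t|^2\ge|c_t|^2/2$ and $\sum_ty_t=\Pi^\perp_{\mathcal K'}\sum_tX_tc_t$. Therefore

$$\Big|\sum_ty_t\Big|^2\le\tfrac32\sum_t|c_t|^2\le3\sum_t|y_t|^2.$$

Let $Y=\sum_t(\Pi_{\mathcal W_t}-\Pi_{\mathcal K'})$. Choosing $y_t=(\Pi_{\mathcal W_t}-\Pi_{\mathcal K'})x$ gives $|Yx|^2\le3x^\top Yx$. Hence $0\preceq Y\preceq3\Pi^\perp_{\mathcal K'}$.

The pattern $\Omega'$ supports

$$Q'=\frac1T\sum_t\Pi^\perp_{\mathcal W_t}=\Pi^\perp_{\mathcal K'}-\frac YT.$$

Since $\iota^\top\Pi^\perp_{\mathcal K'}\iota=\Pi^\perp_{\mathcal K}$, the matrix $Q_{\mathcal K}=\iota^\top Q'\iota$ has the required bounds. It is supported by the image of $\Omega'$ under merging the copies of each coordinate. This image has at most $|\Omega'|$ pairs and does not depend on $\mathcal K$. ∎

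### A.4. Proof of Theorem 2

If $\rho>\Lambda$, the full pattern meets the size bound. So assume $\rho\le\Lambda$.

*Step 1: preliminary bounds.* The matrix $L$ is a nonsingular M-matrix, so $d=L^{-\top}\mathbf 1$ is positive. Put $D=\operatorname{diag}(d)$. From $\theta^\top d=N$ we get $\|D\|\le\Lambda^2$.

The symmetric matrix $L^\top D+DL$ has nonpositive off-diagonal entries, and its vector of row sums is $\mathbf 1+D\theta$. Hence $L^\top D+DL\succeq I$, and

$$\mathcal D_{2D}\le-|x|^2+\Lambda^6|\zeta|^2. \tag{18}$$

Thus $(2\Lambda D,0,\Lambda^7\mathbf 1)$ is a diagonal semidefinite certificate of value at most $\Lambda^9$. Our pattern will contain the diagonal, so we may assume that the given certificate $(P,\gamma,\psi)$ has $J\le\Lambda^9$. Then $M=W^2-\sum_m\gamma_me_me_m^\top$ has norm at most $\mu=\Lambda^{10}$.

We also need a lower bound on $J$. Attack one node with the signal $\sqrt2\Lambda^{-7/2}e^{-t}$. By (18), $\|x\|^2\le1/\Lambda$, so this attack is admissible. Taking Laplace transforms at $s=1$ and using the Cauchy–Schwarz inequality gives $\|x\|\ge\|\zeta\|/(1+\Lambda)\ge\Lambda^{-2}\|\zeta\|$. Therefore

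$$J\ge V(\mathcal M,\mathcal A)\ge\Lambda^{-12}. \tag{19}$$

*Step 2: bounding the storage matrix.* We regularize by inf-convolution, as is done for Lyapunov functions in [18]. Setting $\zeta=0$ in (3) gives

$$L^\top(P+\mu D)+(P+\mu D)L\succeq0.$$

Since $-L$ is Hurwitz, $P\succeq-\mu D$. Put $\sigma=\Lambda^{-22}$ and $\tau=\Lambda^{43}$, and define $P_1$ by

$$x^\top P_1x=\min_y\big\{y^\top Py+\tau(x-y)^\top D(x-y)\big\}.$$

Because $\tau\ge2\mu$, we have $-2\mu D\preceq P_1\preceq\tau D$, so $\|P_1\|\le\Lambda^{45}$. If $P\succeq0$, then $P_1\succeq0$.

Let $y$ be the minimizer and $u=x-y$. Then $P_1x=Py=\tau Du$, and so

$$\mathcal D_{P_1}(x,\zeta)=\mathcal D_P(y,\zeta)-2\tau u^\top DLu\le\sum_a\psi_a\zeta_a^2-y^\top My-\tau|u|^2.$$

Moreover, $x^\top Mx-y^\top My\le\sigma|x|^2+(\mu^2/\sigma+\mu)|u|^2$, and $\tau\ge\mu^2/\sigma+\mu$. Hence

$$\mathcal D_{P_1}+x^\top Mx\le\sum_a\psi_a\zeta_a^2+\sigma|x|^2. \tag{20}$$

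*Step 3: interpolation.* Let $r=\lceil370\rho^2\log\Lambda\rceil$. Since $\log\lambda\ge1/(5\rho^2)$, we have $\lambda^{-r}\le\Lambda^{-74}$.

In a basis matrix of $\mathcal K_{r+1}$, choose a set $\mathcal I$ of $\dim\mathcal K_{r+1}$ rows with the largest absolute determinant, as in [19]. Change the basis so that these rows form the identity. By Cramer's rule, the resulting basis matrix $U$ has entries in $[-1,1]$.

Define $Xx=x-Ux_{\mathcal I}$. Then $X$ vanishes on $\mathcal K_{r+1}$, fixes $e_i$ for $i\notin\mathcal I$, and has norm at most $N$. Put $\Delta=X^\top P_1X$, so that $\|\Delta\|\le\Lambda^{47}$. The matrix $P_1-\Delta$ vanishes outside the rows and columns in $\mathcal I$.

Since $\Delta$ vanishes on $\mathcal K_{r+1}$,

$$\Delta\preceq\Lambda^{47}\Pi^\perp_{\mathcal K_r},\qquad\mathcal D_{-\Delta}=2x^{(r)\top}\Delta Lx^{(r)}\le2\ell\Lambda^{47}|x^{(r)}|^2. \tag{21}$$

*Step 4: the sparse certificate.* Take $Q$ from Lemma 5, and put $\vartheta=5\rho\ell\Lambda^{47}\le\Lambda^{52}$. By Lemma 5 and (21),

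$$\vartheta Q-\Delta\succeq0,\qquad\mathcal D_{\vartheta Q-\Delta}\le\vartheta\lambda^{-r}|x|^2\le\sigma|x|^2.$$

Combining this with (18) and (20) shows that

$$P'=(P_1-\Delta)+\vartheta Q+4\sigma D,\qquad\gamma'=\gamma,\qquad\psi'=\psi+2\sigma\Lambda^6\mathbf 1$$

is a certificate. It satisfies $P'\succeq P_1$, so semidefiniteness is preserved. Its value exceeds $J$ by at most $2\sigma\Lambda^8\le\Lambda^{-13}$, which is at most $J/\Lambda$ by (19).

Let $\Omega_{\mathcal A}$ consist of the diagonal, the support of $Q$, and the rows and columns in $\mathcal I$. It supports $P'$ and does not depend on $\mathcal M,W,\delta$ or $E$. Its size is at most

$$N+C\rho^4(\alpha+\nu)rN+2(r+1)(\alpha+\nu)N\le C\rho^6(\alpha+\nu)N\log\Lambda.\qquad ∎$$
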